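# Estimating Sizes of Social Networks by Learning the Bias

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collision estimators infer the number $n$ of users in a network from a random walk. On sparse, nearly regular networks they need about $\sqrt n$ queries. We show that a crawler can do exponentially better on broad classes of networks by using side information to learn how to bias its walk. The network is a connected undirected graph, the crawler starts from one seed, a query returns a neighbor list, and an upper bound $N$ on the number of edges is known.

Suppose first that the crawler can tell which of two edges is older, for example from IDs that increase with the time of joining. Give the $r$-th oldest edge weight $1/r$. With $\mathrm{poly}(K,\log N,1/\varepsilon)$ queries we estimate $n$ to within $\varepsilon n$, missing at most the largest set of users separated from the seed by a cut of weight below $1/K$. This gives polylogarithmic size estimation for sparse networks that mixed rapidly throughout their growth, and for uniform and preferential attachment networks.

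Suppose next that each edge shows one of $k$ labels. Given a budget, one crawler matches the collision bound of the best random walk weighted by labels, with weight ratios at most $N$, up to a factor $O(k^3\log^3N)$ at constant accuracy. It is not told the weights, and no other walk has to mix. A factor $\Omega(k)$ is necessary.

**Keywords:** Population Estimator, Weighted Random Walk, Query Complexity, Social Network

## 1. INTRODUCTION

How many API calls does an outsider need in order to check the size that a social network reports? Katzir, Liberty, Somekh and Cosma [KLSC14] observed that the degree bias of a random walk helps here. It concentrates the samples, so collisions come early. Their gain, however, is limited by the degree sequence, and on a sparse regular graph the cost remains of order $\sqrt n$.

Two questions arise from their paper. If bias helps, can a crawler find the best bias? And can anything be learned from the IDs? They set aside the German tank estimator because IDs are not serial numbers. Yet IDs, or joining dates, may still reveal who came first. We answer both questions.

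**Ordered IDs.** Let $r(e)$ be the position of edge $e$ in a total order. The crawler can compare edges that it has seen, but does not know their positions. Write $\partial A$ for the set of edges leaving $A$. For a seed $s$ and $K\ge1$, define

$$n_K=\max\Big\{|A| \;:\; s\notin A,\ \sum_{e\in\partial A}\frac1{r(e)}<\frac1K\Big\}.$$

Theorem 1 shows that, on every connected graph and for every order, $\mathrm{poly}(K,\log N,1/\varepsilon)$ queries give an estimate satisfying

$$n-n_K-\varepsilon n\le\hat n\le(1+\varepsilon)n$$

with probability at least $0.9$. Nothing is assumed about degrees, mixing times, or earlier states of the network.

For $n_K$ to be small, the seed needs old edges or many edges. Corollary 1 treats two classes of growing networks in which such a seed can be found from any start. When their parameters are polylogarithmic, so is the total number of queries.

**Labelled edges.** Suppose each edge shows one of $k$ labels, such as the countries of its endpoints or the year it was formed. Every weighting of the labels defines a random walk, and the analysis of [KLSC14] assigns a cost to that walk. Theorem 2 gives one crawler that attains the minimum of these costs, over weightings with ratios at most $N$, up to a factor polynomial in $k$ and $\log N$. It also counts sub-populations with relative error.

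Both algorithms halve the weight of any label that is used too often. The analysis never claims that the resulting walks mix. It shows that their weights stay above the unknown good weights, and that this is enough.

The results are asymptotic. The polynomial in Theorem 1 has high degree, and we report no experiments.

Section 2 reviews earlier work, and Section 3 develops the common tools. Sections 4 and 5 prove the two theorems. Section 6 gives a lower bound and Section 7 concludes. Two concentration proofs appear in the Appendix.

## 2. BACKGROUND AND PRIOR WORK

Let $\pi$ be the stationary distribution of the simple random walk and $d_{\rm avg}$ the average degree. The estimator of [KLSC14] uses $O(1/\|\pi\|_2+d_{\rm avg})$ stationary samples. Shared neighbors [HK13] and induced edges [KBM12] supply further collisions. Ben-Hamou, Oliveira and Peres [BOP18] count intersections of whole trajectories. On regular graphs with relaxation time $\tau$ they need $O(\tau^{3/4}\sqrt n)$ steps, which is optimal for estimators that observe simple random walks.

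Kanade, Mallmann-Trenn and Verdugo [KMV17] prove a lower bound of $\Omega(1/\|\pi\|_2+d_{\rm avg})$ when a query returns one neighbor. For full neighbor lists, Chierichetti and Haddadan [CH18] prove that the product of mixing time and average degree can be necessary. In both works the IDs carry no information.

Our basic estimator is known. It sums over tours that return to a node [MLKG06, CRS14] or to a set of nodes [ARS15]. Weighting edges by category was proposed in [KGBM11], where a pilot walk chooses the weights.

Counting through nested subsets goes back to [JVV86]. Related methods include walks on trees of partial solutions [SJ89], stratified estimation of tree sizes [Che92], and sampling from intervals [RT14]. Annealing can also learn ideal weights, as in [JSV04], provided that the intermediate chains mix. For a network whose past snapshots all mix, annealing is a natural alternative to our method. Our two theorems need no such schedule. Borgs et al. [BBC+12] find the first node of a preferential attachment graph quickly when the degrees of neighbors are visible.

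Penalizing frequently visited classes is the idea behind multicanonical sampling [BN92] and the Wang–Landau algorithm [WL01], and we borrow it from there. Asymptotic convergence results are known for Wang–Landau [FJK+15]. We know of no earlier polynomial bound for such a rule that assumes only that some unknown weighting mixes.

## 3. TOUR COUNTING

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and $m\le N$ edges, where $N\ge3$. Put $\ell=\lceil\log_2N\rceil+1$, so that $\sum_{r\le m}1/r\le\ell$. The crawler may query any node whose ID it has seen.

For positive edge weights $w$, define

$$d_w(v)=\sum_{e\ni v}w_e,\qquad D_w=\sum_vd_w(v),\qquad \pi_w=d_w/D_w,\qquad \mathcal E_w(f)=\sum_{uv\in E}w_{uv}(f(u)-f(v))^2 .$$

The $w$-walk leaves a node along an edge chosen in proportion to its weight. Each step costs at most one query. The relaxation time $\tau_w$ is the least $\tau\ge1$ such that $D_w\mathrm{Var}_{\pi_w}(f)\le\tau\mathcal E_w(f)$ for all $f$.

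If $f$ vanishes on a nonempty set $H$, Cauchy–Schwarz gives $\mathrm{Var}_{\pi_w}(f)\ge\pi_w(H)\,\pi_w(f^2)$. Hence

$$\sum_vd_w(v)f(v)^2\le\frac{\tau_w}{\pi_w(H)}\,\mathcal E_w(f).\tag{1}$$

### 3.1 Sweeps

Let $S$ be a nonempty set of queried nodes. A *sweep* of intensity $\gamma$ starts $\mathrm{Poisson}(\gamma d_w(x))$ independent $w$-walks from each $x\in S$. Each walk runs until it returns to $S$, and is called a *tour*. Set $X(v)=1$ for $v\in S$. For $v\notin S$, let $X(v)$ be the number of visits to $v$ divided by $\gamma d_w(v)$.

**LEMMA 1.** *In a sweep, $\mathbb E X(v)=1$ for every $v$, and edge $e$ is crossed $2\gamma w_e$ times in expectation. Suppose $p\ge0$ satisfies $(\sum_vp(v)f(v))^2\le\rho\,\mathcal E_w(f)$ for all $f$ vanishing on $S$. Then $\mathrm{Var}(\sum_vp(v)X(v))\le2\rho/\gamma$.*

PROOF. Let $\mathcal L$ be the weighted Laplacian restricted to $V\setminus S$, and let $\mathcal G=\mathcal L^{-1}$. A walk from $x\notin S$ makes an expected $\mathcal G(x,y)d_w(y)$ visits to $y$ before reaching $S$. The expected number of tours whose first step goes to $x$ is $\gamma(\mathcal L\mathbf 1)(x)$. Therefore $y$ receives $\gamma d_w(y)$ visits in expectation, which proves the first two claims.

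The variance of a Poisson sum is the expected sum of its squared terms. Expand the square of each tour's contribution into pairs of visits, and apply the Markov property at the earlier visit. This bounds the variance by $(2/\gamma)\,p^{\mathsf T}\mathcal Gp$, with $p$ restricted to $V\setminus S$. For $f=\mathcal Gp$ we have $\sum pf=\mathcal E_w(f)=p^{\mathsf T}\mathcal Gp$. The hypothesis then gives $p^{\mathsf T}\mathcal Gp\le\rho$. □

We combine sweeps by a betting estimator, in the spirit of [WR24]. For $0<\varepsilon\le1/2$ and $Y_1,\dots,Y_J\ge0$, let $\mathrm{Mean}_\varepsilon$ be the solution $x>0$ of

$$\prod_{j=1}^J\Big(1+\frac\varepsilon8\Big(\frac{Y_j}x-1\Big)\Big)=1,$$

or $0$ if all $Y_j$ vanish. It is nondecreasing in every $Y_j$. The following lemma is proved in Appendix A.

**LEMMA 2.** *Let the $Y_j$ be independent copies of a nonnegative variable with mean $\mu>0$. Then $\Pr(\mathrm{Mean}_\varepsilon\ge(1+\varepsilon)\mu)\le e^{-J\varepsilon^2/16}$. If the variance is at most $\mu^2/4$, the same bound holds for $\Pr(\mathrm{Mean}_\varepsilon\le(1-\varepsilon)\mu)$.*

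### 3.2 Halving the weights

Suppose the edges carry at most $k$ labels, and put $M=2k\ell+1$. The procedure BALANCE starts with weight $1$ on every label and makes at most $M$ *attempts*.

An attempt runs $J$ independent sweeps with the current weights. If some label is crossed $\Gamma$ times during the attempt, the attempt is abandoned and that label's weight is halved. Otherwise BALANCE returns the $J$ sweeps. It makes $O(Mk\Gamma)$ queries.

Given comparison weights $w^*$, call an edge *tight* if $w_e\le2w_e^*$.

**LEMMA 3.** *Let $w^*$ be constant on each label, with $N^{-2}\le w^*_e\le1$ and $\sum_ew_e^*\le W$. With probability at least $1-4MJ\gamma W/\Gamma$, every attempt uses weights $w\ge w^*$, and BALANCE returns.*

PROOF. Initially $w\ge w^*$, and only halving a tight label can break this inequality. By Lemma 1, an attempt crosses tight edges at most $4J\gamma W$ times in expectation. By Markov's inequality, it halves a tight label with probability at most $4J\gamma W/\Gamma$. Take a union bound over the attempts.

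While $w\ge w^*$, each label can be halved at most $2\ell$ times. So fewer than $M$ attempts are abandoned. □

In the analysis we picture each abandoned attempt as continued to its end. Given the past, its sweeps are then independent and identically distributed. Consequently, an event with conditional probability at most $\eta$ in each attempt occurs in the returned attempt with probability at most $M\eta$.

The last tool says that a walk cannot spend long on tight edges while avoiding a set that is easy for the comparison walk to reach.

**LEMMA 4.** *Let $w\ge w^*$ and $L\ge1$. Suppose $\sum_vd_{w^*}(v)f(v)^2\le L\,\mathcal E_{w^*}(f)$ for all $f$ vanishing on $H$. Run the $w$-walk from $x$ for $T$ steps. The probability that it avoids $H$ and crosses tight edges at least $z$ times is at most $\pi_w(x)^{-1/2}e^{-z/(4L)}$.*

PROOF. Assume $x\notin H$ and put $\theta=1/(2L)$. Restrict the transition matrix to $V\setminus H$, and multiply its entries on tight edges by $1+\theta$. Call the result $Q$. It is self-adjoint for the inner product $\langle f,g\rangle=\sum d_wfg$. For $f$ vanishing on $H$,

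$$\begin{aligned}\langle f,Qf\rangle&=\langle f,f\rangle-\mathcal E_w(f)+2\theta\sum_{uv\text{ tight}}w_{uv}f(u)f(v)\\&\le\langle f,f\rangle-\mathcal E_{w^*}(f)+2\theta\sum_vd_{w^*}(v)f(v)^2\ \le\ \langle f,f\rangle .\end{aligned}$$

Since $Q$ has nonnegative entries, its norm is at most $1$. Let $Z$ count the tight crossings. Then

$$\mathbb E\big[(1+\theta)^Z;\ H\text{ is avoided}\big]=(Q^T\mathbf 1)(x)\le\sqrt{D_w/d_w(x)},$$

where $Q^T$ is the $T$-th power of $Q$. Apply Markov's inequality and $1+\theta\ge e^{\theta/2}$. □

## 4. ESTIMATION FROM ORDERED IDS

The weights we would like are $1/r(e)$, but the positions $r(e)$ are unknown. The crawler therefore keeps a set of edges called *markers*. They divide the order into intervals, each ending at a marker except possibly the last. The intervals serve as labels.

Fix $K\ge1$ and $0<\varepsilon\le1/2$, and set

$$\delta=\frac\varepsilon{2\ell},\qquad\gamma=\frac{512K^2\ell}{\delta^2},\qquad R=\Big\lceil\frac{30000K^2\ell^2}{\delta^2}\Big\rceil,\qquad M=2R\ell+1,$$

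$$J=\lceil64\varepsilon^{-2}\ln(50RM)\rceil,\qquad\Gamma=\lceil200RMJ\gamma\ell\rceil .$$

Start with no markers, and repeat the following round $R$ times.

1. Run BALANCE from $S=\{s\}$ with $k=R$. If it does not return, end the round.
2. Record $\mathrm{Mean}_{\varepsilon/2}$ of the $J$ values $\sum_vX(v)$.
3. Choose one of the $J$ sweeps uniformly, and give each edge $uv$ the score $c(uv)=X(u)+X(v)$. Choose $i\in\{0,\dots,\ell-1\}$ and then $y\in(0,32\cdot2^i]$ uniformly. Add up the scores from the oldest edge onward. The edge at which the total first reaches $y$, if there is one, becomes a marker.

The output $\hat n$ is the largest recorded value, or $0$ if there is none. Step 3 is feasible because every edge of positive score has a queried endpoint.

**THEOREM 1.** *For every connected graph with at most $N$ edges, every order of its edges and every seed, this crawler makes $\mathrm{poly}(K,\log N,1/\varepsilon)$ queries. With probability at least $0.9$,*

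$$n-n_K-\varepsilon n\le\hat n\le(1+\varepsilon)n .$$

PROOF. The number of queries is $O(R^2M\Gamma)$. Every sweep is unbiased, whatever its weights. By Lemma 2 and a union bound over the at most $RM$ attempts, the upper inequality fails with probability at most $0.02$.

For the lower inequality, we show that each round either gives a good estimate or has a fair chance of finding a useful marker.

*A flow.* Give edge $e$ capacity $K/r(e)$, and join every node to a sink with capacity $1/n$. A cut that leaves the node set $A\not\ni s$ on the sink side has capacity

$$K\sum_{e\in\partial A}\frac1{r(e)}+\frac{n-|A|}n\ \ge\ 1-\frac{n_K}n .$$

By the max-flow min-cut theorem, there is a measure $\phi$ on simple paths from $s$ with total mass at least $1-n_K/n$. The paths ending at any given node have mass at most $1/n$. The paths using $e$ have mass at most $K/r(e)$.

*Covered edges.* Fix the markers at the start of a round. Let $r^+(e)$ be the position of the last edge in the interval of $e$. Call $e$ *covered* if $r^+(e)\le2r(e)$. Adding markers never uncovers an edge.

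Apply Lemma 3 with $w_e^*=1/r^+(e)$ and $W=\ell$. Except with probability $1/(50R)$, BALANCE returns and all its attempts satisfy $w_e\ge1/(2r(e))$ on covered edges.

Consider an attempt with this property. Take any family of paths, and cut each down to an initial segment consisting of covered edges. Let $p(v)$ be the $\phi$-mass of the segments ending at $v$. If $f(s)=0$, then

$$\Big(\sum_vp(v)f(v)\Big)^2\le\Big(\sum_{e=uv\text{ covered}}\frac K{r(e)}|f(u)-f(v)|\Big)^2\le2K^2\ell\,\mathcal E_w(f).$$

Lemma 1 now gives

$$\mathrm{Var}\Big(\sum_vp(v)X(v)\Big)\le\frac{\delta^2}{128}.\tag{2}$$

Call the round *open* if the paths containing an uncovered edge have mass greater than $\varepsilon/2$.

*A round that is not open gives a good estimate.* Let $p$ describe the endpoints of the fully covered paths. Its total mass $\mu$ is at least $1-n_K/n-\varepsilon/2$. If $\mu\le\varepsilon/2$, the desired lower bound is at most zero and there is nothing to prove.

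Otherwise the variance in (2) is at most $\mu^2/4$. Since $p\le1/n$, we have $\sum_vX(v)\ge n\sum_vp(v)X(v)$. By Lemma 2 and monotonicity, the recorded value is at least

$$(1-\varepsilon/2)\mu n\ge n-n_K-\varepsilon n,$$

except with a further probability $1/(50R)$.

*An open round is likely to make progress.* Classify paths by their first uncovered edge. For some $i<\ell$, the paths whose first uncovered edge has position in $[2^i,2^{i+1})$ have mass at least $\delta$. Let $B$ be the set of uncovered edges in that range, and let $e_0\in B$ be a median for this mass. Define

$$B^-=\{e\in B:r(e)\le r(e_0)\},\qquad B^+=\{e\in B:r(e)\ge r(e_0)\}.$$

Each of these sets contains the first uncovered edge of paths of mass at least $\delta/2$.

Call the round *productive* if its new marker lies in $B^+$. Such a marker covers all of $B^-$. The capacity bound gives $\sum_{e\in B^-}1/r(e)\ge\delta/(2K)$, whereas the sum over all edges is at most $\ell$. So there are at most $2K\ell/\delta$ productive rounds.

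Now take the paths whose first uncovered edge lies in $B^+$, and cut them just before that edge. Let $p$ describe the resulting endpoints. Call a sweep *informative* if

$$\sum_vp(v)X(v)\ge\frac\delta4\qquad\text{and}\qquad\sum_{r(e)<2^{i+1}}c(e)\le32\cdot2^i .$$

The first condition fails with probability at most $1/8$, by (2) and Chebyshev's inequality. The second fails with probability at most $1/8$, by Markov's inequality and $\mathbb Ec(e)=2$.

By Hoeffding's inequality, at least half the sweeps of an attempt are informative, except with probability $e^{-J/8}\le1/(50RM)$. Hence, with probability at least $0.9$, BALANCE returns sweeps of which at least half are informative.

Each edge of $B^+$ carries mass at most $K2^{-i}$. In an informative sweep, therefore,

$$\frac\delta4\le\sum_vp(v)X(v)\le K2^{-i}\sum_{e\in B^+}c(e).$$

If step 3 chooses such a sweep and the correct $i$, it selects each $e\in B^+$ with probability $c(e)/(32\cdot2^i)$. Given the past, an open round is thus productive with probability at least

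$$0.9\cdot\frac12\cdot\frac1\ell\cdot\frac\delta{128K}\ \ge\ \frac\delta{300K\ell}.$$

The expected number of open rounds is therefore at most $600K^2\ell^2/\delta^2\le R/50$. With probability at least $0.98$, some round is not open. The total probability of failure in rounds that are not open is at most $0.04$. Including the upper inequality, the overall failure probability is at most $0.08$. □

### 4.1 Performance for growing networks

Number the users $1,\dots,n$ in order of arrival. These numbers are hidden, but the IDs increase with them, with arbitrary gaps. Order the edges by their younger endpoint, breaking ties by the older one. Let $G_t$ be the graph induced by the first $t$ users.

**COROLLARY 1.** *Suppose that one of the following holds.*

*(i) Every $G_t$ with $t\ge2$ is connected, has at most $dt$ edges, and has relaxation time at most $\tau$.*

*(ii) Every user has at most $d$ older friends. Every user but the first can be assigned an older friend as a sponsor, so that for all $r\le t$, at most $\Lambda t/r$ of the first $t$ users descend from user $r$, counting $r$ itself.*

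*Given the parameters and any seed, a crawler estimates $n$ within a factor $1\pm\varepsilon$ with probability at least $0.85$. The number of queries is polynomial in $d$, $\log N$, $1/\varepsilon$, and $\tau$ or $\Lambda$. The crawler need not know the sponsors.*

PROOF. First suppose the seed is user $1$, and let $1\notin A$. Every edge of $G_t$ has position at most $dt$.

In case (i), the definition of $\tau$ shows that any set of $j\le t/2$ nodes of $G_t$ has at least $j/(2\tau)$ boundary edges. If $|A|\le n/2$, use this in $G_n$. Otherwise there is a $t$ for which $A$ contains exactly half the nodes of $G_t$, and we use it there. Either way,

$$\sum_{e\in\partial A}\frac1{r(e)}\ge\frac{|A|}{4d\tau n}.$$

In case (ii), the chain of sponsors of every member of $A$ leaves $A$. The edge from user $r$ to its sponsor has position at most $dr$ and lies on at most $\Lambda n/r$ chains. Thus

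$$\sum_{e\in\partial A}\frac1{r(e)}\ge\frac{|A|}{d\Lambda n}.$$

Taking $K=8d\tau/\varepsilon$ or $K=2d\Lambda/\varepsilon$ gives $n_K\le\varepsilon n/2$. Apply Theorem 1 with accuracy $\varepsilon/2$.

It remains to find user $1$. Let $t\ge2$ be the oldest user seen so far. By comparing IDs, the crawler can run the simple random walk on $G_t$. Put $H=\{1,\dots,\lceil t/2\rceil\}$. We verify the hypothesis of Lemma 4 on $G_t$ with $w=w^*=1$.

In case (i), it holds with $L=4d\tau$, by (1). In case (ii), every chain of sponsors enters $H$ within $2\Lambda$ steps, and each edge is used by at most $2\Lambda$ of these initial segments. So $\sum_vf(v)^2\le4\Lambda^2\mathcal E(f)$ for $f$ vanishing on $H$. Charging each edge to its younger endpoint gives

$$\sum_v\deg(v)f(v)^2\le3d\sum_vf(v)^2+2\mathcal E(f)\le14d\Lambda^2\mathcal E(f).$$

In both cases, $O(L\log N)$ steps reach $H$ except with probability $0.05/\ell$. Repeating at most $\ell$ times finds user $1$. □

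Condition (ii) holds in the standard growth models. Suppose each newcomer makes $q$ independent picks among the existing users and befriends them. A user is picked with probability proportional to $1+\beta\cdot(\text{number of earlier picks of that user})$. The choice $\beta=0$ is uniform attachment, and $\beta=1/q$ is preferential attachment by degree.

Take the first pick as the sponsor. Appendix B shows that $\Lambda=O((1+\beta q)^2\log n)$ with probability at least $1-1/n$. An adversary may then add any edges, subject to the bound $d$. For $N=n^{O(1)}$ and polylogarithmic $d$, $\beta q$ and $1/\varepsilon$, the query count is polylogarithmic in $n$.

A network can also make its size checkable by choosing its IDs. Suppose its maximum degree is $\Delta$ and every user is within distance $h$ of $s$. Number the users by decreasing subtree size in a breadth-first tree rooted at $s$. These sizes sum to at most $(h+1)n$, so the $r$-th is at most $(h+1)n/r$. The calculation for case (ii) gives

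$$n_K\le\Delta(h+1)n/K .$$

No choice of order can inflate the estimate, because the upper bound in Theorem 1 always applies. In particular, random cubic graphs can be sized with polylogarithmically many queries after renumbering. With random IDs, the usual birthday argument shows that they require $\Omega(\sqrt n)$.

## 5. COMPETING WITH THE BEST BIAS

Now suppose each edge has one of $k\le N$ labels, shown in the neighbor lists of both endpoints. We count a nonempty sub-population $U\subseteq V$, membership in which is revealed by querying a node.

A *bias* is a weighting of the labels by numbers in $[1,N]$. Define

$$a_w=\frac1{\|\pi_w\|_2},\qquad b_w=\frac1{|U|^2}\sum_{v\in U}\frac1{\pi_w(v)},\qquad\mathrm{OPT}=\min_w\ \tau_w(a_w+b_w).$$

For $U=V$, the quantities $a_w$ and $b_w$ are the two terms in the sample bound of [KLSC14], applied to the $w$-walk. So $\tau_w(a_w+b_w)$ is the query bound for their estimator at constant accuracy, up to a logarithmic factor.

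The three quantities are unchanged by rescaling $w$. Scale so that $\sum_ew_e=1$, and let $f$ vanish on $S$. Then $|\pi_w(f)|\le\sqrt{\mathrm{Var}_{\pi_w}(f)/\pi_w(S)}$. By Cauchy–Schwarz, the average of $f$ over $U$ differs from $\pi_w(f)$ by at most $\sqrt{b_w\mathrm{Var}_{\pi_w}(f)}$. Therefore

$$\Big(\frac1{|U|}\sum_{v\in U}f(v)\Big)^2\le\tau_w\Big(\frac1{\pi_w(S)}+b_w\Big)\mathcal E_w(f).\tag{3}$$

The crawler receives a budget $L\ge1$ and an accuracy $0<\varepsilon\le1/2$. With $M=2k\ell+1$, it works in two stages.

1. **Mark.** Start with all weights equal to $1$. Repeat $M$ times: walk from the seed for $T=k\lceil8L\ln(400MN^2)\rceil$ steps, then halve the weight of the label crossed most often. Let $S$ contain all the nodes visited.
2. **Count.** Run BALANCE from $S$ with $\gamma=128L$, $J=\lceil16\varepsilon^{-2}\ln(50M)\rceil$ and $\Gamma=\lceil200MJ\gamma\rceil$. Output $\mathrm{Mean}_\varepsilon$ of the values $\sum_{v\in U}X(v)$, or $0$ if BALANCE does not return.

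**THEOREM 2.** *On every connected labelled graph with at most $N$ edges, and from every seed, this crawler makes $O(L\,k^3\varepsilon^{-2}\log^3N)$ queries. Its output is at most $(1+\varepsilon)|U|$ with probability at least $0.9$. If $L\ge\mathrm{OPT}$, its output is within a factor $1\pm\varepsilon$ of $|U|$ with probability at least $0.9$.*

PROOF. The query count is $O(MT+Mk\Gamma)$. By Lemmas 1 and 2, the output exceeds $(1+\varepsilon)|U|$ with probability at most $0.02$.

Suppose $L\ge\mathrm{OPT}$. Let $w^*$ be an optimal bias, scaled so that its edge weights sum to $1$. Then $N^{-2}\le w_e^*\le1$. Write $\pi$ and $a$ for $\pi_{w^*}$ and $a_{w^*}$.

*Marking finds any fixed heavy set.* Fix $H$ with $\pi(H)\ge1/(2a)$. By (1), the hypothesis of Lemma 4 holds with constant $2L$.

The inequality $w\ge w^*$ holds initially and cannot survive $M$ halvings. In the first repetition that breaks it, the halved label is tight and is crossed at least $T/k$ times. While the inequality holds, $\pi_w(s)^{-1/2}\le N^2$. Lemma 4 and a union bound over the repetitions give

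$$\Pr(S\cap H=\emptyset)\le MN^2e^{-T/(8kL)}\le\frac1{400}.\tag{4}$$

*The marked set is heavy.* Choose $H$ independently of the crawler, including each node $v$ independently with probability $a\pi(v)\le1$. Then $\mathbb E\,\pi(H)=1/a$ and $\mathrm{Var}\,\pi(H)\le1/a^2$. By the Paley–Zygmund inequality, $\pi(H)\ge1/(2a)$ with probability at least $1/8$.

For a fixed $S$ with $\pi(S)<1/(16a)$, the set $H$ meets $S$ with probability at most $1/16$. So with probability at least $1/16$ it is heavy and misses $S$. Comparing with (4) yields

$$\Pr\big(\pi(S)<1/(16a)\big)\le0.04 .$$

*Counting.* Suppose $\pi(S)\ge1/(16a)$. By Lemma 3 with $W=1$, BALANCE returns and maintains $w\ge w^*$, except with probability $0.02$.

For such weights $\mathcal E_w\ge\mathcal E_{w^*}$. Applying (3) to $w^*$ and then Lemma 1 gives

$$\mathrm{Var}\Big(\sum_{v\in U}X(v)\Big)\le\frac{32L|U|^2}\gamma=\frac{|U|^2}4 .$$

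By Lemma 2, an underestimate beyond the stated tolerance has probability at most $0.02$. The four failure probabilities sum to $0.1$. □

Inequality (3) also shows that Theorem 1 competes with every weighting that decreases along the order. Scaled to total weight $1$, such a weighting satisfies $w_e\le1/r(e)$. Taking $U=V$, $S=\{s\}$ and $f=\mathbf 1_A$ gives

$$n_K\le n\sqrt{\tau_w\big(1/\pi_w(s)+b_w\big)/K}.$$

### 5.1 Nested sub-populations

The advice in [KLSC14] is to size the whole graph before its subgraphs. When the subgraphs are well connected, it pays to go the other way.

**COROLLARY 2.** *Let $G^j$ be the subgraph formed by the $m_j\ge1$ edges with label at most $j$. Suppose every $G^j$ is connected and has relaxation time at most $\tau$, that $m_j\le Bm_{j-1}$, and that $N\ge km$. If $G^1$ has $n_1$ nodes, then for $U=V$,*

$$\mathrm{OPT}\le2k^3B\tau\big(\sqrt{n_1}+d_{\rm avg}\big).$$

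PROOF. Give label $i$ weight $\sum_{j\ge i}1/m_j$, which is a bias after rescaling. Let $\pi_j$ be the stationary distribution of $G^j$. Then $d_w=2\sum_j\pi_j$, so $a_w\le k\sqrt{n_1}$ and $b_w\le kd_{\rm avg}$.

Put $\Sigma=\sum_j\mathrm{Var}_{\pi_j}(f)$, so that $\Sigma\le\tau\mathcal E_w(f)/2$. Since $\pi_{j-1}\le B\pi_j$, we have $(\pi_{j-1}(f)-\pi_j(f))^2\le B\,\mathrm{Var}_{\pi_j}(f)$. Telescoping gives $(\pi_j(f)-\pi_k(f))^2\le kB\Sigma$. Hence

$$\sum_vd_w(v)(f(v)-\pi_k(f))^2\le2(1+k^2B)\Sigma,$$

and $\tau_w\le2k^2B\tau$. □

The birthday term is now that of the smallest sub-population.

Theorem 2 also handles node attributes that become visible only when the node is queried. Subdivide every edge, label each half by the attribute of its original endpoint, and let $U$ consist of the original nodes. A query to the subdivided graph costs at most one real query. The competing walks propose a uniformly random friend and accept a move from class $i$ to class $j$ with probability $w_j/(w_i+w_j)$. The attribute $\lfloor\log_2\deg(v)\rfloor$ requires no side information at all.

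## 6. A LOWER BOUND

Neither the dependence on $K$ nor the dependence on $k$ can be removed.

Fix integers $k\ge2$, $L\ge1$ and $q\ge kL$. Give the seed $kL$ neighbors, using $L$ edges of each label, and let these be the oldest edges. Choose one neighbor $u$ uniformly at random. Attach either $q$ or $4q$ leaves to $u$, using a label different from that of $su$.

**PROPOSITION 1.** *Estimating $n$ within a factor $1\pm1/4$ with probability $0.9$ on these graphs requires at least $0.8kL$ queries. For $K=kL$ they satisfy $n_K\le n/K$. If $q=kL$ and $N=5kL$, they also satisfy $\mathrm{OPT}\le234L$ for $U=V$.*

PROOF. The two sizes differ by a factor of at least $2$. The crawler sees the same answers in both cases until it queries $u$. It must therefore query $u$ with probability at least $0.8$, which takes $0.8kL$ queries.

A set that contains $u$ but not $s$ has boundary weight at least $1/K$. Any other set $A$ avoiding $s$ consists of leaves, and has boundary weight at least $|A|/n$. This bounds $n_K$.

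Finally, let $q=kL$. Give the label of $su$ weight $k$ and all other labels weight $1$. Then $D_w\le12kL$ and $d_w(s)\ge kL$, so $a_w\le12$ and $b_w\le6$. For each leaf $v$ of $u$, bound $(f(v)-f(s))^2$ by $2(f(v)-f(u))^2+2(f(u)-f(s))^2$. This gives $\sum_vd_w(v)(f(v)-f(s))^2\le13L\,\mathcal E_w(f)$, so $\tau_w\le13L$. □

## 7. CONCLUSIONS

The order of the IDs alone lets a crawler count, with $\mathrm{poly}(K,\log N,1/\varepsilon)$ queries, all users except those behind a cut of harmonic weight below $1/K$. For the growing networks of Corollary 1 with polylogarithmic parameters, this gives polylogarithmic size estimation from any seed. With $k$ visible labels, a crawler matches the best bias up to $\mathrm{poly}(k,\log N)$ without knowing it.

The exponents are not tight. Up to logarithmic factors, our bound in Theorem 1 has degree $12$ in $K$, against a linear lower bound. The overhead in Theorem 2 lies between $k$ and $k^3$. We also do not know whether a crawler can compete with every decreasing weighting from an arbitrary seed.

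## APPENDIX

### A. CONCENTRATION OF THE COMBINED ESTIMATE

We prove Lemma 2. Put $\alpha=\varepsilon/8$ and $Z_j=Y_j/x-1$. The product $\prod_j(1+\alpha Z_j)$ is nonincreasing in $x$.

At $x=(1+\varepsilon)\mu$, each factor has mean $1-\alpha\varepsilon/(1+\varepsilon)\le1-\varepsilon^2/16$. The event $\mathrm{Mean}_\varepsilon\ge x$ requires the product to be at least $1$. Markov's inequality gives the first bound.

At $x=(1-\varepsilon)\mu$, we have $\mathbb EZ_j\in[\varepsilon,1]$ and $\mathrm{Var}\,Z_j\le1$, so $\mathbb EZ_j^2\le2$. Since $1/(1+y)\le1-y+2y^2$ for $y\ge-1/2$,

$$\mathbb E\frac1{1+\alpha Z_j}\le1-\alpha\varepsilon+4\alpha^2=1-\frac{\varepsilon^2}{16}.$$

The event $\mathrm{Mean}_\varepsilon\le x$ requires the reciprocal of the product to be at least $1$. Markov's inequality gives the second bound. □

### B. CONCENTRATION OF LINEAGE SIZES

Consider the attachment model of Section 4.1, and put $c=1+\beta q$. When $t$ users are present, their total attachment weight is $W_t=1+c(t-1)$, which lies between $t$ and $ct$.

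Fix a user $r$. Let $Y_t$ be the total attachment weight of its descendants, including $r$ itself. Then $Y_r=1$, and $Y_t$ is at least the number of these descendants. The increment $Y_{t+1}-Y_t$ lies in $[0,c]$ and has conditional mean $cY_t/W_t$.

Let $j=\lceil2\log_2n\rceil$ and $\psi(y)=y(y+c)\cdots(y+(j-1)c)$. This function is convex for $y\ge0$. Conditionally on the past,

$$\mathbb E\,\psi(Y_{t+1})\le\psi(Y_t)+\frac{Y_t}{W_t}\big(\psi(Y_t+c)-\psi(Y_t)\big)=\psi(Y_t)\Big(1+\frac{jc}{W_t}\Big)=\psi(Y_t)\frac{\psi(W_{t+1})}{\psi(W_t)}.$$

Thus $\psi(Y_t)/\psi(W_t)$ is a nonnegative supermartingale. It starts at a value of at most $(jc/r)^j$, and it is always at least $(Y_t/W_t)^j$.

By the maximal inequality, $Y_t/W_t\le2jc/r$ for all $t\ge r$, except with probability $2^{-j}\le n^{-2}$. A union bound over $r$ shows that $\Lambda=2jc^2$ is valid with probability at least $1-1/n$. □
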